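# The Optimal Size Of Exact Three-Layered Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zwietering, Aarts and Wessels proved that a combinatorial optimization problem with $M$ solutions and instance-dependent linear constraints is solved exactly by a three-layered perceptron. Their network has size exponential in $M$. We show that hidden layers of $\binom M2+L$ and $M^2$ nodes suffice, where $L$ is the total number of constraints. In the worst case the first number is exactly optimal and the second is optimal up to a factor $O(\log M)$. If the weights above the first layer are restricted to $0,\pm1$ and $L$ is polynomial in $M$, the optimal size is $2^{\Theta(M^{1/3}\log^{2/3}M)}$.

*Keywords:* Combinatorial Optimization, Decision Lists, Exact Perceptrons, Lower Bounds, Threshold Networks

## Introduction

A perceptron with hard-limiting nodes and three layers can classify every set that a deeper one can. A designer also needs to know what the restriction to three layers costs. Three quantities matter: the sizes of the two hidden layers and the magnitude of the weights.

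Zwietering, Aarts and Wessels [15] studied this question for combinatorial optimization problems with real input data. For $M$ solutions that are always feasible, they gave a three-layered perceptron with $O(M^2)$ hidden nodes. Their most general result [15, Theorem 5] lets the feasibility of each solution depend on $l$ linear constraints on the input. Three layers still suffice, but their construction has roughly $(l+1)^M$ nodes. Their four-layered network has only $O(M^2+lM)$ hidden nodes, and they concluded, without a lower bound, that the fourth layer gives a large saving in general.

The later results known to us leave this matter open. Khalife, Cheng and Basu [10] represent any piecewise constant function with two hidden layers, in size linear in that of a compatible polyhedral complex. If a null set is ignored, their size is quadratic in the number of convex pieces. For our problems this gives $(M^2+lM)^{O(N)}$ nodes with $N$ inputs, and the number of convex pieces can be exponential in $M$ (Example 2). Constructions such as that of Hertrich and Skutella [8] for the knapsack problem use rectified linear units, which pass real numbers between layers.

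The aim of this paper is to replace the exponential bound of [15] by the right one. Let $L$ be the total number of constraints and put $\eta(M)=M^{1/3}(\log M)^{2/3}$. We prove the following bounds on numbers of nodes. The upper bounds do not depend on $N$.

| | Always sufficient with three layers | Necessary in the worst case |
|---|---|---|
| First hidden layer | $\binom M2+L$ | $\binom M2+L$, at any depth |
| Second hidden layer | $M^2$ | $\Omega(M^2/\log M)$ |
| Hidden nodes, with weights $0,\pm1$ above the first layer | $(L+1)\,2^{O(\eta(M))}$ | $2^{\Omega(\eta(M))}$, with $L\le M$ |

Thus additional layers reduce the worst-case number of hidden nodes by a factor of at most $3+o(1)$. The large saving expected in [15] does occur for the small weights used there, and we determine its exponent.

Section 1 expresses the optimal solution in terms of ranks. Section 2 gives the construction, and Section 3 the lower bounds for the two hidden layers. Section 4 treats small weights. Techniques taken from circuit complexity are credited where they are used. We close with some remarks and references.

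## 1 Combinatorial Optimization And Ranks

We use the model of [15]. A node computes $\theta(a\cdot x+b)$, where $\theta(\lambda)=1$ for $\lambda\ge0$ and $\theta(\lambda)=0$ otherwise. An $m$-layered perceptron ($m$-LP) has $m-1$ hidden layers and an output layer, with connections between consecutive layers only. It has *unit weights* if all weights above the first layer lie in $\{-1,0,1\}$. Biases are unrestricted. Logarithms are binary.

An instance of a problem is a point $x\in\mathbb R^N$. It has a nonempty set $F(x)\subseteq\{0,1\}^K$ of feasible solutions, and every $y\in\{0,1\}^K$ has a real cost $c(y;x)$. Put $F=\bigcup_xF(x)$ and $M=|F|\ge2$. The *optimal solution* is the cheapest member of $F(x)$, with ties resolved by a fixed preference order $\succ$. A perceptron is *exact* if it outputs the optimal solution for every $x$.

We call the problem *admissible* if it satisfies the hypotheses of [15, Theorem 5] on $F$:

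- For all $y,z\in F$, the set $\Psi_{y,z}=\{x\mid c(y;x)\le c(z;x)\}$ is a closed half-space, possibly $\emptyset$ or $\mathbb R^N$.
- For all $y\in F$, the set $\Phi_y=\{x\mid y\in F(x)\}$ is an intersection of $l_y$ open or closed half-spaces, the *constraints* of $y$.

We write $L=\sum_{y\in F}l_y$.

**Question 1** *How many hidden nodes does an exact 3-LP need for an admissible problem with parameters $M$ and $L$?*

For an instance $x$, sort all of $F$, including the infeasible solutions, by increasing cost. In case of a tie the preferred solution comes first. The *rank* $r_y\in\{0,\dots,M-1\}$ is the number of solutions before $y$. Let $v_y$ be the number of constraints of $y$ that $x$ violates. The ranks are distinct, and the optimal solution has the least rank among those with $v_y=0$.

**Lemma 1** *For an admissible problem there is a first layer of $\binom M2+L$ nodes such that every $r_y$ and every $v_y$ is an affine function of its outputs, with coefficients in $\{-1,0,1\}$ and an integer constant term.*

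**Proof**

For each pair $y\succ z$ take a node with output $w_{y,z}=1_{x\in\Psi_{y,z}}$. This equals 1 precisely when $y$ comes before $z$, so
$$r_y=\sum_{z\succ y}w_{z,y}+\sum_{z\prec y}(1-w_{y,z}).$$
Each constraint is a closed half-space or the complement of one. Take a node for that closed half-space. If its output is $w$, then violation of the constraint is indicated by $1-w$ or by $w$, respectively. Summing these indicators gives $v_y$. $\square$

Finding ranks by counting comparisons is the idea of enumeration sorting. See [16] for perceptrons that sort.

## 2 Ranks And Exact Three-Layered Perceptrons

The networks in [15] test for each solution whether it is optimal. We test only whether it is feasible and has rank at most $t$, which takes a single node. Geometrically decreasing output weights then let the best feasible solution outweigh all others. This last step is the usual way of evaluating a decision list by a threshold gate; see [4] for related depth-two constructions.

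**Theorem 1** *Every admissible problem is solved by an exact 3-LP with $\binom M2+L$ nodes in the first hidden layer and $M^2$ nodes in the second.*

**Proof**

Use the first layer of Lemma 1. For $y\in F$ and $t=0,\dots,M-1$ let the second layer contain the node
$$g_{y,t}=\theta(t-r_y-Mv_y).\tag{1}$$
Since $t<M$, its output is 1 if and only if $y\in F(x)$ and $r_y\le t$.

Put $\omega_t=2^{M-2-t}$ for $t\le M-2$ and $\omega_{M-1}=1$, so that $\sum_{t\ge r}\omega_t=2^{M-1-r}$. For $i=1,\dots,K$ define output $i$ by
$$f_i=\theta\Big(\sum_{y\in F}\sum_{t=0}^{M-1}(2y_i-1)\,\omega_t\,g_{y,t}\Big).\tag{2}$$
The argument of $\theta$ in (2) equals
$$\sum_{y\in F(x)}(2y_i-1)\,2^{M-1-r_y}.$$
The powers of 2 in this sum are distinct, and the largest belongs to the optimal solution $y^*$. It exceeds the sum of all the others. Hence the argument is positive if $y_i^*=1$ and negative if $y_i^*=0$. $\square$

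The proof does not require different solutions to have different output vectors. This gives the following extension to piecewise linear problems.

**Corollary 1** *Suppose each $\Phi_y$ is a finite union of pieces, where a piece is an intersection of open or closed half-spaces on which $c(y;\cdot)$ is affine. Then Theorem 1 holds with $M$ the total number of pieces and $L$ the total number of their constraints.*

**Proof**

Treat each piece of $\Phi_y$ as a separate solution with output vector $y$. Extend its cost affinely to $\mathbb R^N$. Resolve ties by $\succ$, and by any fixed order among pieces of the same $\Phi_y$. $\square$

**Example 1 (Knapsack Problem With $n$ Items)**

Let the inputs be $n$ real weights and $n$ real profits, and let the capacity be 1. Then $M=2^n$ and $L\le2^n$. The three-layered construction of [15] has size doubly exponential in $n$, and enumerating the cells of the first layer gives $2^{O(n^2)}$ nodes. Theorem 1 gives $O(4^n)$ nodes.

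## 3 The Complexity Of The Hidden Layers

Our lower bounds use *selection problems*. In such a problem the input is $x=(u,\xi)\in\mathbb R^F\times\mathbb R^Q$, the cost of $y\in F$ is $u_y$, and every constraint has the form $\xi_q\ge0$ or $\xi_q\le0$. These problems are admissible. A constraint is *private* if its coordinate occurs in no other constraint. We call $y$ *red* if $y_1=1$ and *blue* otherwise. The remaining bits of $y$ hold a serial number.

**Example 2 (Exponentially Many Convex Pieces)**

Let $y^0$ have no constraint, and give every other $y$ one private constraint $\xi_y\ge0$. Consider the $2^{M-1}$ instances with $u_{y^0}=0$ and $(u_y,\xi_y)\in\{(-3,-1),(1,3)\}$ for all $y\ne y^0$. The solution $y^0$ is optimal at each of them, but not at the midpoint of any two. This remains true after small perturbations. So its region cannot be written as a union of fewer than $2^{M-1}$ convex polyhedra, even up to a null set.

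### 3.1 The First Hidden Layer

Call a hyperplane $H$ *essential* if it has a nonempty relatively open subset at whose points the optimal solution is not locally constant. It is well known that each essential hyperplane must be the boundary of a first-layer node (compare [10]). Otherwise some point of that open subset lies on no such boundary, and the whole network is constant near it.

**Theorem 2** *For all $M\ge2$ and $L\ge0$ there is a selection problem for which every exact perceptron, of any depth, has at least $\binom M2+L$ nodes in its first layer.*

**Proof**

Distribute $L$ private constraints $\xi_q\ge0$ over the solutions, leaving at least one solution unconstrained.

The hyperplane $u_y=u_z$ is essential. Indeed, consider its points with $\xi>0$ at which all other costs exceed $u_y$. The optimum is $y$ on one side and $z$ on the other.

The hyperplane $\xi_q=0$ is also essential. Let $y$ own this constraint, and consider the points at which the other coordinates of $\xi$ are positive and $u_y$ is the unique least cost. There $y$ is optimal on one side and infeasible on the other.

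These $\binom M2+L$ hyperplanes are distinct. $\square$

Quadratic growth already occurs with two inputs.

**Example 3 (A Problem In The Plane)**

For $t\in\{2,4,\dots,2^{M-1}\}$ take a solution with cost $a_t(x)=x_2-tx_1+t^2$, feasible when $|a_t(x)|\le\frac12$. Add one unconstrained solution of cost 1. For $s\neq t$, at the point $(s+t,st)$ we have $a_r=(r-s)(r-t)$. Near this point the optimum is therefore the cheaper of $s$ and $t$. Since $a_s-a_t=(t-s)(x_1-s-t)$, the line $x_1=s+t$ is essential. This gives $\binom{M-1}2$ different essential lines.

### 3.2 The Second Hidden Layer

When all solutions are always feasible, $M$ nodes suffice in the second layer [15]. We show that constraints raise this number to nearly $M^2$, however large the first layer is.

We first restrict attention to instances on which additional first-layer nodes are of little use. Local arguments of this kind appear in [2], and in [13] for rectified linear units.

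**Lemma 2** *Consider an exact 3-LP for a selection problem. For every linear order $\rho$ of $F$ and every $\beta\in\{-1,1\}^Q$ one can choose an instance whose costs increase strictly along $\rho$ and whose $\xi$ has signs $\beta$, such that on these instances each second-layer node $g$ has output*
$$G_g(\rho,\beta)=\theta\Big(\alpha_g(\rho)+\sum_{q=1}^Q\gamma_{g,q}\beta_q\Big).\tag{3}$$
*The real numbers $\gamma_{g,q}$ depend on neither $\rho$ nor $\beta$.*

**Proof**

Write the first-layer nodes as $\theta(a\cdot u+a'\cdot\xi+b)$. The cost vectors that increase strictly along $\rho$ form a nonempty open set. Choose $u^\rho$ in it with $a\cdot u^\rho+b\ne0$ for every node with $(a,b)\ne0$. Put $\xi_q=\varepsilon^q\beta_q$, with $\varepsilon>0$ small enough for all of the finitely many nodes and orders.

The output of a node with $(a,b)\ne0$ then depends only on $\rho$. A node with $(a,b)=0$ is constant or has output $(1\pm\beta_q)/2$, where $q$ is the least index with $a'_q\ne0$. Substitution into the second layer gives (3). $\square$

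We also need the Littlewood–Offord inequality of Erdős [5]. If at least $k$ of the real numbers $\gamma_q$ satisfy $|\gamma_q|\ge w>0$, and the $\beta_q$ are independent uniform signs, then $\sum_q\gamma_q\beta_q$ lies in a given half-open interval of length $2w$ with probability at most $k^{-1/2}$. Its use with random restrictions of threshold gates follows Kane and Williams [9].

**Theorem 3** *For every large $M$ there is a selection problem with $L\le M^{11}$ for which every exact 3-LP has $\Omega(M^2/\log M)$ nodes in its second hidden layer. The weights and the size of the first layer are unrestricted.*

**Proof**

Let $n=\lfloor(M-1)/2\rfloor$. Take $n$ red and $n$ blue *ordinary* solutions, each with $n^{10}$ private constraints $\xi_q\ge0$. Add an unconstrained red solution $y^0$, and one more unconstrained solution if $M$ is even.

Consider an exact 3-LP with $s$ second-layer nodes, written as in (3). Let $\omega_g$ be the weight from node $g$ to the first output. Put
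$$m=\lfloor n/10\rfloor,\qquad \nu=\lfloor m/6\rfloor,\qquad \mu=72s/n.$$
It suffices to derive a contradiction, for large $n$, from the assumption
$$\mu\log(2\nu+1)<\nu.\tag{4}$$
This assumption implies $s\le n^2$ and $\mu=o(n)$. We shall arrange that a typical solution influences at most $\mu$ nodes. We then choose a cost order that demands an influence of a magnitude these nodes cannot produce.

*(i) Assigning nodes to solutions.* For each ordinary $y$ mark one of its constraints $q(y)$ such that, for every $g$, at least $n^8$ constraints $q$ of $y$ satisfy $|\gamma_{g,q}|\ge|\gamma_{g,q(y)}|$. This is possible because each $g$ excludes fewer than $n^8$ of the $n^{10}$ choices.

For each $g$, list the ordinary solutions by nonincreasing $|\gamma_{g,q(y)}|$. Now *freeze* each ordinary solution independently with probability $\frac12$. Let $A_g$ be the longest initial segment of the list of $g$ that contains no frozen solution. Then
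$$\mathbb E|A_g|^2\le\sum_{j\ge1}(2j-1)2^{-j}=3.$$
So $\sum_g|A_g|^2\le6s$ with probability at least $\frac12$. With probability $1-o(1)$, at least $n/3$ ordinary solutions of each colour are unfrozen. Fix an outcome with both properties.

Call an unfrozen ordinary solution $y$ *light* if $\sum_{g:\,y\in A_g}|A_g|\le\mu$. At most $6s/\mu=n/12$ of them fail this test, so each colour has at least $n/4$ light solutions. Call two solutions *linked* if some $A_g$ contains both. A light solution lies in at most $\mu$ sets $A_g$ and is linked to at most $\mu$ solutions.

*(ii) Choosing the cost order.* For light $y$, let $D_y$ be the set of positive numbers of the form
$$\sum_{g:\,y\in A_g}\epsilon_g\omega_g,\qquad\epsilon_g\in\{-1,0,1\}.$$
Define the *scale* of $a>0$ as $\lfloor\log a\rfloor$. Fewer than $2\nu\le m/3$ scales occur in $D_y$. Otherwise, taking every second scale gives $\nu$ elements, each more than twice the previous one. Their $2^\nu$ subset sums are distinct. But each sum is a combination of at most $\mu$ fixed weights with integer coefficients in $[-\nu,\nu]$. Hence $2^\nu\le(2\nu+1)^\mu$, contrary to (4).

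Take $m$ light red solutions. There are at most $(m/3)^m<m!$ ways of assigning to each of them a scale that occurs in its set $D_y$. Each assignment is strictly decreasing along at most one ordering. So the solutions can be numbered $y^1,\dots,y^m$ in such a way that
$$\text{no choice of }a_i\in D_{y^i}\text{ satisfies }a_i>2a_{i+1}\text{ for all }i<m.\tag{5}$$

Next choose distinct light blue solutions $z^i,\bar z^i$ for $i=1,\dots,m$. We require that $z^i$ and $\bar z^i$ are not linked to each other, to $y^i$, or, if $i<m$, to $y^{i+1}$. A greedy choice succeeds, since at each step at most $2m+3\mu<n/4$ candidates are excluded. Fix an order $\rho$ that begins with
$$y^1,z^1,\bar z^1,\ y^2,z^2,\bar z^2,\ \dots,\ y^m,z^m,\bar z^m,\ y^0.$$
No solution after $y^0$ can be optimal.

*(iii) Choosing the signs.* For a subset $T$ of the $3m$ chosen ordinary solutions, define $\beta$ as follows. The coordinates of the frozen solutions receive independent uniform signs, the same for all $T$. For unfrozen $y$, put $\beta_{q(y)}=1$ if $y\in T$ and $\beta_{q(y)}=-1$ otherwise, and set its other coordinates to 1. The optimal solution is then the first member of $T\cup\{y^0\}$ in the order $\rho$. Write $G_g(T)$ for the output of $g$.

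Let $\mathcal T$ consist of the $3m$ singletons, the triples $\{y^i,z^i,\bar z^i\}$, and the pairs $\{z^i,y^{i+1}\}$ and $\{\bar z^i,y^{i+1}\}$ for $i<m$. Then $|\mathcal T|\le n$. We claim that the random signs can be fixed so that
$$G_g(T)=G_g(T\cap A_g)\qquad\text{for all }g\text{ and all }T\in\mathcal T.\tag{6}$$

Suppose $T\not\subseteq A_g$. Let $z$ be the first frozen solution in the list of $g$, and put $w=|\gamma_{g,q(z)}|$. The members of $T\setminus A_g$ come after $z$ in this list. Hence the arguments of $\theta$ on the two sides of (6) differ by at most $6w$. The outputs can differ only if $w>0$ and the argument on the right lies in $[-6w,6w)$. At least $n^8$ random signs have a coefficient of absolute value at least $w$, so this has probability at most $6n^{-4}$. There are at most $n^3$ pairs $(g,T)$, which proves the claim.

*(iv) The contradiction.* Let $P(T)$ be the argument of $\theta$ at the first output node. Put $P_0=P(\emptyset)$ and $\Delta_y=P(\{y\})-P_0$. Since $y^0$ is red, $P_0\ge0$. By (6),
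$$\Delta_y=\sum_{g:\,y\in A_g}\omega_g\big(G_g(\{y\})-G_g(\emptyset)\big),$$
so $\Delta_y\in D_y$ whenever $\Delta_y>0$. Each $A_g$ contains at most one member of any $T\in\mathcal T$. Hence (6) also gives $P(T)=P_0+\sum_{y\in T}\Delta_y$ for $T\in\mathcal T$.

Put $a_i=\Delta_{y^i}$ for $i\le m$, and $a_{m+1}=0$. The optimum is blue for the pairs and for $\{z^m\}$ and $\{\bar z^m\}$. It is red for the triples. Thus, for every $i\le m$,
$$P_0+\Delta_{z^i}+a_{i+1}<0,\qquad P_0+\Delta_{\bar z^i}+a_{i+1}<0,\qquad P_0+a_i+\Delta_{z^i}+\Delta_{\bar z^i}\ge0.$$
It follows that $a_i>P_0+2a_{i+1}\ge2a_{i+1}$. So $a_1,\dots,a_m$ are positive and $a_i\in D_{y^i}$, contradicting (5). $\square$

The proof of Theorem 2 also applies to this problem, so one problem exhibits both lower bounds.

## 4 The Complexity Of Perceptrons With Unit Weights

The four-layered network of [15] has unit weights, whereas (2) uses weights as large as $2^{M-2}$. We now determine the size of three-layered networks with unit weights. Recall that $\eta(M)=M^{1/3}(\log M)^{2/3}$.

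### 4.1 The Construction

A *decision list* inspects a fixed sequence of literals and returns the bit attached to the first true one, or a default bit if none is true. Podolskii and Proskurin [12], sharpening a bound of Klivans and Servedio [11], proved the following. Every decision list on $\{0,1\}^n$ equals $\theta\circ p$ for an integer polynomial $p$ of degree $O((n/\log n)^{1/3})$ whose coefficients have absolute sum $2^{O(\eta(n))}$. This is their weight bound $2^{O(n/d^2)}$ at degree $d$ of order $(n/\log n)^{1/3}$.

In our setting the order of the list depends on the instance, and the ranks remove this dependence. We also use the standard device of merging several linear equations into one [7].

**Theorem 4** *Every admissible problem is solved by an exact 3-LP with unit weights and $(L+1)\,2^{O(\eta(M))}$ hidden nodes.*

**Proof**

Let $e_{y,t}$ indicate that $v_y=0$ and $r_y=t$. For a fixed output $i$, consider the $2M$ bits
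$$b_{t,j}=\sum_{y\in F:\ y_i=j}e_{y,t},\qquad t=0,\dots,M-1,\quad j=0,1.$$
Bit $i$ of the optimal solution is a decision list in these bits: inspect them by increasing $t$ and return $j$ at the first $b_{t,j}=1$.

Substitute the sums into the polynomial of [12]. Output $i$ becomes $\theta$ of an integer polynomial in the $e_{y,t}$, of degree at most $d=O((M/\log M)^{1/3})$. Its coefficients have absolute sum at most $W=M^d2^{O(\eta(M))}=2^{O(\eta(M))}$. The same integers $d$ and $W$ serve for all outputs.

For a product of $D\le d$ factors $e_{y^j,t_j}$, put
$$Z=\sum_{j=1}^DM^{j-1}(r_{y^j}-t_j)+M^D\sum_{j=1}^Dv_{y^j}.$$
The first sum has absolute value less than $M^D$. By uniqueness of expansions in base $M$, it vanishes only if $r_{y^j}=t_j$ for all $j$. Hence the product equals
$$1_{Z=0}=\theta(Z)-\theta(Z-1).$$

By Lemma 1, $Z$ is an affine function of the first-layer outputs, with integer coefficients of absolute value at most $dM^d$. Take $dM^d$ copies of each first-layer node. Then $\theta(Z)$ and $\theta(Z-1)$ are computed by second-layer nodes with weights $0,\pm1$.

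There are at most $(M^2+1)^d$ products. Take $W$ copies of both nodes for each product. Every output polynomial is then formed with weights $0,\pm1$, with its constant term as the bias. The number of hidden nodes is at most
$$dM^d\Big(\tbinom M2+L\Big)+2W(M^2+1)^d=(L+1)\,2^{O(\eta(M))}.\qquad\square$$

### 4.2 The Lower Bound

The proof below draws on three known ideas: the communication bound for threshold circuits with small output weights [6], Beigel's doubling argument for decision lists [1], and the damping of high Fourier levels in Sherstov's pattern matrix method [14]. The closest earlier result is the $2^{\Omega(n^{1/3})}$ bound of Buhrman, Vereshchagin and de Wolf [3] on the inverse bias of protocols for a decision list of conjunctions. To gain the logarithmic factor needed to match Theorem 4, we draw all blocks of the list from one common pool of variables.

We use Markov's inequality for polynomials. If $\psi$ has degree at most $d$ and maps $[0,1]$ into an interval of length $R$, then $|\psi'|\le d^2R$ on $[0,1]$.

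**Theorem 5** *For every large $M$ there is a selection problem, with at most one constraint per solution, that has the following property. If the weights into the first output node of an exact 3-LP are integers, their absolute sum is $2^{\Omega(\eta(M))}$. All other weights and the sizes of the hidden layers are unrestricted.*

**Proof**

Let $n=\lfloor M/4\rfloor$. Take the solutions $(q,\sigma,\kappa)$ with $q\in\{1,\dots,n\}$ and $\sigma,\kappa\in\{-1,1\}$. Such a solution has the constraint $\sigma\xi_q\ge0$ and colour $\kappa$, where $\kappa=1$ means red. Add up to three unconstrained solutions to reach $M$.

Use the instances of Lemma 2, and write $\kappa(\rho,\beta)$ for the colour of the optimum. Let the first output node have integer weights $\omega_g$ and bias $b$, and put $W=\sum_g|\omega_g|$.

*(i) An inner product representation.* Put
$$P(\rho,\beta)=2\sum_g\omega_gG_g(\rho,\beta)+2\lfloor b\rfloor+1.$$
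Exactness gives $\kappa(\rho,\beta)P(\rho,\beta)\ge1$. Since both colours occur, $|2\lfloor b\rfloor+1|\le2W$.

Fix $g$, and number the vectors $\beta$ from $0$ to $2^n-1$ by nondecreasing $\sum_q\gamma_{g,q}\beta_q$. For each $\rho$, the vectors with $G_g=1$ form a final segment. This segment is a disjoint union of at most $n+1$ dyadic intervals, and each $\beta$ lies in exactly $n+1$ dyadic intervals. Taking incidence vectors indexed by the dyadic intervals gives
$$G_g(\rho,\beta)=\langle U_g(\rho),V_g(\beta)\rangle,\qquad\|U_g\|^2,\ \|V_g\|^2\le n+1.$$
The constant 1 also has such a representation. So $P$ is a linear combination of such inner products, with coefficients of absolute sum at most $4W$. Multiply each pair of vectors by the square root of the absolute value of its coefficient, absorb the sign into $U_g$, concatenate and rescale. This gives
$$P(\rho,\beta)=\langle U(\rho),V(\beta)\rangle,\qquad\|U(\rho)\|\le\Gamma:=4(n+1)W,\qquad\|V(\beta)\|\le1.\tag{7}$$

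*(ii) A random instance.* Put
$$d=\lfloor(n/\log n)^{1/3}\rfloor,\qquad h=8d^2,\qquad B=\lfloor n/(2h)\rfloor.$$
For $k\le B$ and $i\le h$, choose distinct indices $q_{k,i}$ uniformly at random, and independent uniform signs $\sigma_{k,i}$. *Block $k$* consists of the $h$ solutions $(q_{k,i},\sigma_{k,i},(-1)^k)$. The order $\rho$ lists blocks $1,\dots,B$, then the remaining triples of colour $(-1)^{B+1}$, and then all other solutions. A fixed order is used within each group.

Given $\lambda\in[0,1]^B$, choose the coordinates of $\beta$ independently. Coordinate $q_{k,i}$ equals $\sigma_{k,i}$ with probability $\lambda_k$, and the unused coordinates are uniform. Thus each solution of block $k$ is feasible with probability $\lambda_k$.

Let $f(\lambda)=\mathbb E\,P(\rho,\beta)$. By (7), $|f|\le\Gamma$. At $\lambda=0$ no solution in any block is feasible, while an unused index supplies a feasible triple of colour $(-1)^{B+1}$. Therefore
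$$(-1)^{B+1}f(0)\ge1.\tag{8}$$

*(iii) Approximation in one variable.* Fix $k$ and all $\lambda_j$ with $j\ne k$. We show that $f$, as a function of $\lambda_k\in[0,1]$, is uniformly within
$$\delta=\Gamma\,(2h/n)^{d/2}$$
of a polynomial of degree at most $d$.

Condition on the indices, the signs and the coordinates of $\beta$ that belong to the other blocks. Their distribution does not depend on $\lambda_k$. The set $R$ of remaining indices has size at least $n/2$. In the remaining coordinates, $V$ has a Fourier expansion
$$V(\beta)=\sum_{A\subseteq R}\hat V(A)\prod_{q\in A}\beta_q,\qquad\sum_A\|\hat V(A)\|^2\le1.$$
The indices of block $k$ form a uniform $h$-subset $J$ of $R$, carrying independent uniform signs $\sigma_q$. Given these, $\rho$ is determined, and the expectation of $V(\beta)$ is
$$\sum_{A\subseteq J}(2\lambda_k-1)^{|A|}\,\hat V(A)\prod_{q\in A}\sigma_q.$$
The terms with $|A|\le d$ contribute to $f$ a polynomial of degree at most $d$ in $\lambda_k$. Let $V'$ be the sum of the other terms. The products of signs are orthonormal, so
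$$\mathbb E\|V'\|^2\le\sum_{|A|>d}\Pr[A\subseteq J]\,\|\hat V(A)\|^2\le(2h/n)^d.$$
By the Cauchy–Schwarz inequality, $|\mathbb E\langle U(\rho),V'\rangle|\le\delta$. Averaging over the conditioning proves the assertion.

*(iv) Doubling.* Assume $\delta\le\frac1{10}$. Suppose $\lambda_{k+1},\dots,\lambda_B$ have been chosen such that
$$a:=(-1)^{k+1}f(0,\dots,0,\lambda_{k+1},\dots,\lambda_B)\ge1.$$
For $k=B$ this is (8). Put
$$\varphi(t)=(-1)^kf(0,\dots,0,t,\lambda_{k+1},\dots,\lambda_B),$$
so that $\varphi(0)=-a$. With probability $(1-t)^h$ no solution of block $k$ is feasible. Conditional on this event, $(\rho,\beta)$ has the same distribution as for $t=0$. Outside this event the optimum has colour $(-1)^k$, because no solution of an earlier block is feasible. Hence
$$\varphi(t)\ge-(1-t)^ha.\tag{9}$$

Suppose $\varphi\le2a$ on $[0,1]$. By (iii) there is a polynomial $\psi$ of degree at most $d$ within $a/10$ of $\varphi$. Its values on $[0,1]$ lie in $[-1.1a,\,2.1a]$, so $|\psi'|\le3.2ad^2=0.4ah$. But (9) gives
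$$\psi(1/h)-\psi(0)\ge(1-e^{-1}-0.2)\,a>0.4a,$$
which is impossible. So we can choose $\lambda_k$ with $\varphi(\lambda_k)>2a$.

Repeating this for $k=B,\dots,1$ gives $\Gamma\ge2^B$. Allowing also for the case $\delta>\frac1{10}$, we obtain
$$4(n+1)W=\Gamma\ge\min\Big\{2^B,\ \tfrac1{10}\big(n/(2h)\big)^{d/2}\Big\}.$$
Both $B$ and $d\log(n/(2h))$ are of order $\eta(M)$. Hence $W=2^{\Omega(\eta(M))}$. $\square$

With unit weights, $W$ is at most the number of second-layer nodes. Theorems 4 and 5 therefore give the following.

**Corollary 2** *Fix $C\ge1$. Among admissible problems with $M$ solutions and $L\le M^C$, the worst-case number of hidden nodes of a smallest exact 3-LP with unit weights is $2^{\Theta(M^{1/3}\log^{2/3}M)}$.*

## Concluding Remarks

Under the hypotheses of [15, Theorem 5], the worst-case number of hidden nodes is $\Theta(M^2+L)$, whether three layers or arbitrarily many are allowed. What a fourth layer does provide is small weights. With unit weights and polynomially many constraints, it lowers the size from $2^{\Theta(M^{1/3}\log^{2/3}M)}$ to a polynomial.

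These are worst-case statements. Particular problems, such as sorting [16], have far smaller networks. Two questions remain open. One is the factor $\log M$ between Theorems 1 and 3. The other concerns connections: our network has $O(M^3+ML)$ between its hidden layers, and we do not know whether three layers can manage with substantially fewer.
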